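# Optimal Work of Stochastic Dimension Zeroth-Order Training: Matching Bounds for Linear PINN Residuals with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed neural network (PINN) can be trained without backpropagation by sampling terms of the differential operator and comparing losses that share one random state. The stochastic dimension zeroth-order estimator (SDZE) of Liang and Gao does this with two evaluations per state. Its analysis leaves open what other methods could achieve with the same feedback.

We settle this question for consistent linear residuals with $P$ parameters and $N$ i.i.d. Gaussian operator terms, when the Hessian is unknown and has spectrum in $[1,\chi]$. A method sees only loss values and fixes at most $s$ evaluation points before each fresh state is drawn. Let $2\le s\le c_0P$, $\delta\le1/16$ and $N,\chi,1/\delta\le e^{c_0P}$, for an absolute constant $c_0$. Then the minimax number of term evaluations needed to reduce the loss from $1$ to $\delta$ is

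$$
\Theta\!\left(NP^2\log\frac1\delta+\frac{P^3}{s}\log\Big(1+\frac{sN\chi\log(1/\delta)}{P}\Big)\right).
$$

The lower bound covers adaptive randomized methods with unlimited memory. If $sN\chi\log(1/\delta)\le P$, then SDZE with fresh subspaces, equal layer coverage and the full operator is optimal up to a constant, so acceleration is impossible. If $\chi\ge P^2$ and $sN\log(1/\delta)\le P$, the optimal work is $\Theta(P^3\log\chi/s)$. In that regime, sharing a state among $s$ evaluations saves a factor of order $s$, and sampling terms saves a factor of order $N$.

## 1. Introduction

Training a PINN [2] for a high-dimensional or high-order equation requires derivatives in space and derivatives in the parameters. Stochastic dimension gradient descent reduces the first cost by sampling terms of the operator [3]. Low-rank zeroth-order (ZO) updates replace the second by forward evaluations [4]. SDZE [1] combines the two through common-random-number synchronization (CRNS), in which both evaluations of a finite difference use the same collocation points and operator terms. Liang and Gao show that this keeps the variance bounded as the radius shrinks, and they derive stationarity bounds.

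There are three natural ways to seek a faster method. One can accelerate the update, sample the operator differently, or share each state among more than two evaluations. Earlier results do not decide whether any of these helps.

A square-root dependence on the condition number is attainable with exact loss values [5], and also with stochastic gradients of a Gaussian least-squares loss [6]. Constant-step ZO-SGD has a linear dependence under interpolation [8], but that bound concerns one algorithm. In the Euclidean setting of [7], the optimal rate depends on $s\le P$ only through the total number of evaluations. For bandit feedback with independent additive noise, Rajaraman and Han [9] show that an unknown matrix can hide the minimizer and raise the dimension dependence.

We determine the optimal work for the linear Gaussian model of Section 2. With $h=\log(1/\delta)$, and in the parameter range (2.3), it has order

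$$
\Phi:=NP^2h+\frac{P^3}{s}\log(1+K),\qquad K:=\frac{sN\chi h}{P}. \tag{1.1}
$$

Within this model and range, our contributions are the following.

- **A lower bound for all methods.** Work $\Omega(\Phi)$ is necessary for every choice of directions, radii, step sizes, batches and operator subsets. The hard problems are strongly convex and have zero residual at the solution.
- **Optimality of SDZE at moderate conditioning.** For $K\le1$, the optimal work is $\Theta(NP^2\chi h)$. SDZE attains it with fresh subspaces, equal layer coverage and the full operator.
- **A matching method at large conditioning.** A preconditioner learned from single operator terms gives work $O(\Phi)$ throughout the range. This method stores a $P\times P$ matrix.
- **The cost of removing backpropagation.** Take $N=1$, constant $\delta$ and $\chi\ge P^2$. Then $P$ sampled losses with their gradients solve the problem, whereas two-point CRNS needs $\Theta(P^3\log\chi)$ evaluations. The ratio is of order $P^2\log\chi$, rather than the familiar factor $P$.

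Section 2 defines the model. Section 3 gives the algorithm and the hard instances, and Section 4 states the bounds. Section 5 concludes. The appendices contain further related work and complete proofs.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm{Id}$ for an identity matrix, $\mathbf 1$ for an all-ones vector, and $[N]=\{1,\dots,N\}$. The constants $c,C$, and those implicit in $\asymp$, $O$, $\Omega$ and $\Theta$, are absolute.

### 2.2. Linear residual model

A problem is a pair $(\Sigma,\theta^*)$. A random state consists of independent vectors $a_1,\dots,a_N\sim\mathcal N(0,\Sigma/N)$ in $\mathbb R^P$. The $j$th operator term has value $\langle a_j,\theta\rangle$, and the source is $f=\sum_j\langle a_j,\theta^*\rangle$. For nonempty $I,J\subseteq[N]$, the sampled residual and cross-sampled loss of [1] are

$$
r_I(\theta)=\frac N{|I|}\sum_{j\in I}\langle a_j,\theta\rangle-f,\qquad
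\widetilde\ell_{I,J}(\theta)=\tfrac12r_I(\theta)r_J(\theta). \tag{2.1}
$$

The objective is $\mathcal L(\theta)=\frac12\mathbb E\,r_{[N]}(\theta)^2=\frac12(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$. The problem class is given by

$$
\mathrm{Id}\preceq\Sigma\preceq\chi\,\mathrm{Id},\qquad \mathcal L(0)\le1. \tag{2.2}
$$

Every such problem is a Poisson residual problem. Draw a standard Gaussian collocation point $x=(x^{(1)},\dots,x^{(N)})\in(\mathbb R^P)^N$, and put

$$
u_\theta(x)=\frac1{6\sqrt N}\sum_{j=1}^N\sum_{l=1}^P(\Sigma^{1/2}\theta)_l\,\big(x^{(j)}_l\big)^3,\qquad f=\Delta u_{\theta^*}.
$$

The Laplacian splits into $N$ blocks, and $\Delta_{x^{(j)}}u_\theta=\langle a_j,\theta\rangle$ with $a_j=\Sigma^{1/2}x^{(j)}/\sqrt N$.

### 2.3. Synchronized zeroth-order queries

A method of *depth* $s$ proceeds in rounds. In round $t$, it uses its past observations and internal randomness to choose nonempty sets $I_t,J_t$ and $s_t\le s$ points in $\mathbb R^P$. A fresh state is then drawn, and the method receives $\widetilde\ell_{I_t,J_t}$ at all these points. The *work* of the round is $s_tb_t$, where $b_t=|I_t\cup J_t|$.

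The method knows $P,N,\chi,\delta$ and has unlimited memory and exact arithmetic. It learns about the state and the problem only through the returned losses. SDZE has depth two. A minibatch corresponds to several rounds with the same points and index sets.

Let $\mathcal W^*$ be the least work budget with which some depth-$s$ method, on every problem in (2.2), returns $\widehat\theta$ satisfying $\mathcal L(\widehat\theta)\le\delta$ with probability at least $3/4$. We assume throughout that

$$
2\le s\le c_0P,\qquad 0<\delta\le\tfrac1{16},\qquad \max\{N,\chi,1/\delta\}\le e^{c_0P}, \tag{2.3}
$$

where $c_0$ is a sufficiently small absolute constant. In particular, $P\ge2/c_0$ is large.

### 2.4. Standard inequalities

**(F1)** The variational formula for relative entropy [11, Chapter 4] gives $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$. Taking $F$ to be a multiple of an indicator yields

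$$
\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal B))}.
$$

**(F2)** If $v$ is a uniform unit vector in $\mathbb R^d$ and $x>1$, then $\Pr(v_1^2+\dots+v_j^2\ge xj/d)\le e^{j(1-x+\log x)/2}$ [12, Lemma 2.2].

**(F3)** A standard Gaussian $k\times P$ matrix has norm above $\sqrt k+\sqrt P+t$ with probability at most $e^{-t^2/2}$ [13, Theorem II.13].

**(F4)** Let $X_j$ be independent and centered, with subexponential norms $\psi_j$. Then

$$
\Pr\Big(\Big|\sum_jX_j\Big|>t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_j\psi_j^2},\frac t{\max_j\psi_j}\Big\}\Big).
$$

Also, the unit sphere of $\mathbb R^P$ contains a set of at most $9^P$ points such that every matrix $M$ satisfies $\|M\|\le2\max|u^\top Mw|$, where $u,w$ range over this set [14, Theorem 2.8.1 and Section 4.4].

## 3. Method

### 3.1. SDZE on the linear model

Arrange the parameters in layers of sizes $m_l\times n_l$. SDZE uses the direction $p$ whose $l$th layer is $U_lZ_lV_l^\top$. Here $U_l,V_l$ are Haar frames with $r_l$ columns, $Z_l$ is standard Gaussian, and all factors are independent.

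We refresh the factors at every step and assume *equal coverage*, meaning that $r_l^2/(m_ln_l)=\kappa$ for all $l$. This holds automatically for a single layer. With $I=J=[N]$, the update is

$$
\theta_{t+1}=\theta_t-\alpha\,\frac{\widetilde\ell_{I,J}(\theta_t+\epsilon p_t)-\widetilde\ell_{I,J}(\theta_t-\epsilon p_t)}{2\epsilon}\,p_t. \tag{3.1}
$$

Each step has work $2N$.

### 3.2. Curvature estimation from single terms

Given a positive definite matrix $B$, we estimate $B\Sigma B$ using $I=J=\{1\}$. Draw $\varrho$ once, uniformly from $[100\sqrt P,101\sqrt P]$, and define

$$
y=\sqrt N\,Ba_1-(f/\varrho)\mathbf 1.
$$

If $\mathbf 1^\top z=1$, the loss at $\theta=\varrho Bz/\sqrt N$ is $\frac12\varrho^2\langle z,y\rangle^2$. By scaling, one evaluation therefore gives $\langle z,y\rangle^2$ for any $z$ with $\mathbf 1^\top z\ne0$.

Let $s_0=\max\{1,\lfloor s/4\rfloor\}$, and split the coordinates into $\lceil P/s_0\rceil$ groups of size at most $s_0$. One round gives all products $y_iy_j$ between two chosen groups:

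- If $s_0=1$, use $8y_iy_j=(2y_i+y_j)^2-(2y_i-y_j)^2$.
- Otherwise, fix an index $i_0$ in the union of the groups. Evaluate $y_i^2$ and $(y_i+y_{i_0})^2$ for each $i$ in the union, and use $y_iy_j=(y_iy_{i_0})(y_jy_{i_0})/y_{i_0}^2$.

The denominator is almost surely nonzero, since a coordinate of $y$ has zero variance for at most one value of $\varrho$.

For every ordered pair of groups, average the products over $\lceil C_1P\rceil$ fresh rounds, where $C_1$ is a large absolute constant. Assemble the blocks and symmetrize to obtain $\widehat S(B)$. Algorithm 1 applies this estimator while halving a ridge term, a device also used in [15].

> **Algorithm 1. Preconditioned SDZE**
>
> 1. Set $j_*=\max\{0,\lceil\log_2K\rceil\}$, $\xi_j=2^{-j}\chi$ and $M_0=\chi\,\mathrm{Id}$.
> 2. For $j=0,\dots,j_*-1$, set $M_{j+1}=M_j^{1/2}\widehat S(M_j^{-1/2})M_j^{1/2}+\xi_{j+1}\mathrm{Id}$. Return $0$ if this matrix is not positive definite.
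> 3. Put $B=M_{j_*}^{-1/2}$. Starting from $0$, run (3.1) on $\theta'\mapsto\widetilde\ell_{[N],[N]}(B\theta')$ with $\alpha=1/(648\kappa P^2)$ for $T=\lceil1296P^2(1+\xi_{j_*})\log(16/\delta)\rceil$ steps.
> 4. Return $B\theta'_T$.

For $K\le1$, the matrix $B$ is scalar and Algorithm 1 is SDZE itself.

### 3.3. Hard instances

Set

$$
k=\lfloor P/2\rfloor,\qquad n=\Big\lfloor\log_2\frac1{8\delta}\Big\rfloor,\qquad \sigma_i=2^{-i/2},\qquad \Lambda=\frac{\chi-1}{4P}.
$$

By (2.3), $h/4\le n\le P/4$. Draw a Haar orthonormal frame $V=(v_1,\dots,v_n)$ in $\mathbb R^P$, and let $\Pi=\mathrm{Id}-VV^\top$. Given $V$, draw $G\in\mathbb R^{k\times P}$ with independent $\mathcal N(0,\Pi)$ rows. The random problem is

$$
\Sigma=\mathrm{Id}+\Lambda G^\top G,\qquad \theta^*=\sum_{i=1}^n\sigma_iv_i. \tag{3.2}
$$

We have $\Sigma v_i=v_i$ and $\mathcal L(0)\le1/2$. By (F3), $\|G\|^2\le4P$ with probability at least $5/6$, and on that event the problem belongs to (2.2).

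The intuition is that $G$ adds noise with variance of order $\chi$ to the residual in a typical unit direction. A method must either average out this noise or learn many directions on which $G$ is small. Rajaraman and Han [9] introduced such a two-level masking construction for bandit convex optimization.

## 4. Theoretical analysis

We first bound the work of Algorithm 1. For the lower bound, we compare the information needed to locate $\theta^*$ with the information obtainable while $G$ is unknown. All proofs are in Appendix B.

### 4.1. Descent and preconditioning

The uniform gradient-noise bound assumed in [1] holds for (2.1) only on bounded sets. We therefore prove the required rate directly.

**Proposition 4.1 (linear convergence of SDZE).** *Let $\mu\,\mathrm{Id}\preceq\Sigma\preceq\beta\,\mathrm{Id}$ with $\mu>0$, and let $\alpha=1/(324\kappa P^2\beta)$. For every $\epsilon>0$, the iteration of Section 3.1 satisfies*

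$$
\mathbb E\,\mathcal L(\theta_t)\le2\exp\Big(-\frac{\mu t}{324P^2\beta}\Big)\mathcal L(\theta_0).
$$

**Proposition 4.2 (recursive preconditioning).** *Each pass through step 2 of Algorithm 1 has work $O(P^3/s)$. On every problem in (2.2), with probability at least $7/8$,*

$$
\tfrac12(\Sigma+\xi_j\mathrm{Id})\preceq M_j\preceq2(\Sigma+\xi_j\mathrm{Id})\qquad(0\le j\le j_*). \tag{4.1}
$$

### 4.2. Information matrices

Fix a depth-$s$ method and run it on (3.2). At the cost of one unit of work, assume that its last round evaluates its output. Let $\mathcal W$ be the resulting budget, enforced on every possible transcript.

Let $\Theta_t$ be the matrix whose columns are $0$ and a maximal linearly independent subset of the points of round $t$. For each scale $i\in[n]$, define

$$
\begin{aligned}
A_{t,i}&=\Theta_t-(\theta^*-\sigma_iv_i)\mathbf 1^\top, &
\nu_t&=\Big(\frac N{b_t}-1\Big)\sum_{j=1}^n\sigma_j^2,\\
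C_{t,i}&=A_{t,i}^\top\Sigma A_{t,i}+(\sigma_i^2+\nu_t)\mathbf 1\mathbf 1^\top, &
\gamma_{t,i}&=\sigma_i^2\,\mathbf 1^\top C_{t,i}^{-1}\mathbf 1,\\
H_{t,i}&=\gamma_{t,i}\,A_{t,i}C_{t,i}^{-1}A_{t,i}^\top.
\end{aligned} \tag{4.2}
$$

The columns of $\Theta_t$ are affinely independent, so $C_{t,i}\succ0$. The matrix $H_{t,i}$ measures what round $t$ can reveal about $v_i$.

We say that round $t$ *hits* scale $i$ if the projection of $v_i$ onto the range of $A_{t,i}$ has norm greater than $1/4$. Otherwise it *misses* scale $i$. Put

$$
\overline H_i=\sum_{t\text{ missing }i}H_{t,i},\qquad
\overline H=\sum_{i=1}^n\overline H_i,\qquad
k_0=\Big\lfloor\frac P{1024}\Big\rfloor,\qquad \lambda=\frac{k_0}{32}.
$$

**Proposition 4.3 (information needed at each scale).** *Suppose that the method reaches loss $\delta$ with probability at least $3/4$ on every problem in (2.2), and that $\mathcal W+1\le e^{k_0}$. For each $i$, with probability at least $1/2$,*

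$$
\operatorname{tr}\overline H_i\ge k_0\lambda,\qquad
\log\det(\mathrm{Id}+\tau\Pi\overline H_i\Pi)\ge k_0\log(1+\tau\lambda/2)\quad\text{for all }\tau\ge0.
$$

**Proposition 4.4 (information available under unknown curvature).** *Let $\tau_0=sN\Lambda/P$. Every depth-$s$ method with budget $\mathcal W$ satisfies*

$$
\operatorname{tr}\overline H\le\frac{14\mathcal W}N,\qquad
\mathbb E\log\det(\mathrm{Id}+\tau_0\Pi\overline H\Pi)\le\frac{52s\mathcal W}{P^2}.
$$

The second estimate rests on a symmetry. The observations depend on $G$ only through $G^\top G$. Hence the influence of one row of $G$ on a round has an explicit distribution, however the queries were chosen.

### 4.3. Optimal work

**Theorem 4.5 (minimax work).** *For the model of Section 2, under (2.3),*

$$
\mathcal W^*\asymp NP^2\log\frac1\delta+\frac{P^3}{s}\log\Big(1+\frac{sN\chi\log(1/\delta)}P\Big).
$$

*Algorithm 1 attains the upper bound.*

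Since $\|\nabla\mathcal L\|^2\ge2\mathcal L$ on this class, the lower bound also applies to the stationarity criterion $\|\nabla\mathcal L(\widehat\theta)\|^2\le2\delta$.

**Corollary 4.6 (moderate and large conditioning).** *Under the assumptions of Theorem 4.5:*

*(a) If $sN\chi h\le P$, then $\mathcal W^*\asymp NP^2\chi h$. SDZE, configured as in Section 3.1, attains this order.*

*(b) If $sNh\le P$ and $\chi\ge P^2$, then $\mathcal W^*\asymp P^3\log\chi/s$. For methods restricted to $I_t=J_t=[N]$, the optimal work has order $NP^3\log\chi/s$.*

**Remark 4.7.** With the full operator, each state satisfies $\langle\nabla\widetilde\ell(0),\theta^*\rangle=-2\widetilde\ell(0)$. Thus the losses and gradients of $P$ states determine $\theta^*$ almost surely, for every $\chi$. Central differences give these data exactly when $s\ge2P+1$, with total work $O(NP^2)$. A restriction of the form $s=O(P)$ is therefore necessary in Theorem 4.5.

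## 5. Conclusions

For linear residuals with i.i.d. Gaussian terms, formula (1.1) gives the optimal cost of combining operator sampling, synchronized states and loss-only feedback in the range (2.3). At moderate conditioning, no method improves on full-operator SDZE by more than a constant. At large conditioning, term sampling and deeper synchronization reduce the cost of learning the curvature. Neither reduces the remaining term $NP^2h$.

The lower bound does not cover methods that inspect collocation points or activations. It also does not cover methods that choose further evaluations of a state after seeing earlier ones. Whether work $O(\Phi)$ is attainable with $O(P)$ memory when $K\gg1$ is left open.

## Appendix A. Extended related work

### A.1. Zeroth-order lower bounds

Quadratic dimension dependence under one-point feedback appears in [18], and sharp two-point and multi-point convex rates appear in [7]. The recent nonconvex bounds of [20, 21] allow samples to be reused, so they do not distinguish between synchronization depths. The bound of [8] has order $P(L_{\max}/\mu)\log(1/\delta)$, where $L_{\max}$ is the per-sample smoothness. It is the constant-step analogue of Corollary 4.6(a).

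The closest lower-bound strategy is that of Rajaraman and Han [9]. They require an information matrix for the target to be large in many directions, and they limit it through the uncertainty of a hidden matrix. For accuracy $\varepsilon$, they obtain $\Omega(\min\{P^{5/2}\varepsilon^{-2},P^2\varepsilon^{-4}\})$ queries for Lipschitz convex functions with independent noise. Our proof has the same two-part structure. It treats synchronized feedback without additive noise, and its elimination and row-symmetry arguments give matching bounds. Rotational invariance of Wishart instances was used earlier for exact gradient queries in [17].

### A.2. Learning from partial observations

Regression with a few observed attributes per example is studied in [19]. Azizyan, Krishnamurthy and Singh [10] show that about $P^3/s^2$ randomly projected samples are needed to estimate a covariance in spectral norm. Their lower bound concerns random projections and the whole covariance. Ours allows adaptive projections and asks only for a minimizer. Recursive preconditioning for Gaussian estimation appears in [16]. The second-moment expansion in Appendix B.1 is standard for stochastic least squares; see [22].

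## Appendix B. Detailed proofs

### B.1. Proof of Proposition 4.1

Equal coverage gives $\mathbb Epp^\top=\kappa\,\mathrm{Id}$. We first show that

$$
\mathbb E\langle p,y\rangle^4\le27\kappa^2\|y\|^4. \tag{B.1}
$$

A linear form in a uniform unit vector has fourth moment at most three times its squared second moment. Let $u,v$ be independent uniform unit vectors, and let $Y$ be a matrix. Condition on $v$, and then apply Minkowski's inequality in $L^2$ to the squared coordinates of $Yv$. This gives $\mathbb E(u^\top Yv)^4\le9(\mathbb E(u^\top Yv)^2)^2$.

Given the frames, $\langle p,y\rangle$ is centered Gaussian. Its variance is a sum of squares of such bilinear forms and has mean $\kappa\|y\|^2$. By Minkowski's inequality, this variance has second moment at most $9\kappa^2\|y\|^4$. This proves (B.1).

Write $e_t=\theta_t-\theta^*$, $a=\sum_ja_j$ and $\eta=\alpha\kappa$. The difference quotient in (3.1) equals $\langle a,e_t\rangle\langle a,p_t\rangle$. Its second moment over $a$ is at most $3(e_t^\top\Sigma e_t)(p_t^\top\Sigma p_t)$. By (B.1) and the Cauchy–Schwarz inequality,

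$$
\mathbb E[(p^\top\Sigma p)pp^\top]\preceq27\kappa^2P\beta\,\mathrm{Id}.
$$

Hence $S_t=\mathbb Ee_te_t^\top$ and $x_t=\operatorname{tr}(\Sigma S_t)=2\mathbb E\mathcal L(\theta_t)$ satisfy

$$
S_{t+1}\preceq(\mathrm{Id}-\eta\Sigma)S_t(\mathrm{Id}-\eta\Sigma)+81\eta^2P\beta\,x_t\,\mathrm{Id}.
$$

Let $\beta_j$ be the eigenvalues of $\Sigma$, and put $\omega=1-\eta\mu\ge1/2$. Unrolling the recursion gives

$$
x_t\le\omega^{2t}x_0+81\eta^2P\beta\sum_{u<t}x_u\sum_{j=1}^P\beta_j(1-\eta\beta_j)^{2(t-1-u)}.
$$

Suppose that $x_u\le2\omega^ux_0$ for $u<t$. Since $0\le1-\eta\beta_j\le\omega$,

$$
\sum_{u<t}\omega^u(1-\eta\beta_j)^{2(t-1-u)}\le\frac{\omega^{t-1}}{\eta\beta_j}.
$$

The second term in the bound for $x_t$ is therefore at most $162\eta P^2\beta\,\omega^{t-1}x_0=\frac12\omega^{t-1}x_0\le\omega^tx_0$. Induction gives $x_t\le2\omega^tx_0$. ∎

### B.2. Proof of Proposition 4.2

One estimate uses $\lceil P/s_0\rceil^2\lceil C_1P\rceil$ rounds, each of work at most $s$. Its work is $O(P^3/s)$.

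Relation (4.1) holds for $j=0$. Suppose that it holds for $j$, and condition on the past and on $\varrho$. With $B=M_j^{-1/2}$ we have $B\Sigma B\preceq2\,\mathrm{Id}$. Since $\mathbb Ef^2=2\mathcal L(0)\le2$, the variable $\langle u,\mathbf 1\rangle f/\varrho$ has $L^2$ norm at most $\sqrt2/100$ for each unit vector $u$. It follows that

$$
\|\operatorname{Cov}(y)-B\Sigma B\|\le\tfrac4{100}+\tfrac2{10^4}<\tfrac1{16}.
$$

Let $\widetilde S$ be the estimate before symmetrization, and let $T_0=\lceil C_1P\rceil$. Fix unit vectors $u,w$, with restrictions $u_\alpha,w_{\alpha'}$ to the coordinate groups. Then $u^\top(\widetilde S-\operatorname{Cov}(y))w$ is a sum of independent centered variables, with $T_0$ terms for each pair $(\alpha,\alpha')$.

Each term is a centered product of two Gaussians divided by $T_0$. Its subexponential norm is at most $C\|u_\alpha\|\|w_{\alpha'}\|/T_0$. Both the maximum of these norms and the sum of their squares are at most $C/T_0$. For large $C_1$, (F4) therefore gives $\|\widetilde S-\operatorname{Cov}(y)\|\le1/16$ with probability at least $1-e^{-P}$.

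On this event $\|\widehat S(B)-B\Sigma B\|\le1/8$, and so

$$
\pm\big(M_{j+1}-\Sigma-\xi_{j+1}\mathrm{Id}\big)\preceq\tfrac18M_j\preceq\tfrac12(\Sigma+\xi_{j+1}\mathrm{Id}).
$$

This proves (4.1) for $j+1$. By (2.3), $j_*\le P$, so the total failure probability is at most $Pe^{-P}\le1/8$. ∎

### B.3. The observations in one round

For the lower bound, we give the method $f$ and every vector $\Theta_t^\top a_j$ with $j\in I_t\cup J_t$. These data determine all requested losses.

Apply an orthogonal transformation to the $b_t$ selected terms, taking their normalized sum as the first component. The data are then equivalent to

$$
Y_t=\sqrt{N/b_t}\,\Big(\Theta_t^\top\sum_{j\in I_t\cup J_t}a_j-f\mathbf 1\Big)
$$

together with $b_t-1$ *auxiliary vectors* of law $\mathcal N(0,\Theta_t^\top\Sigma\Theta_t)$. The zero column of $\Theta_t$ lets one recover $f$ from $Y_t$. Given the problem and the past, these $b_t$ vectors are independent, and $Y_t$ is centered Gaussian with covariance

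$$
\Gamma_t=(\Theta_t-\theta^*\mathbf 1^\top)^\top\Sigma(\Theta_t-\theta^*\mathbf 1^\top)+\nu_t\mathbf 1\mathbf 1^\top. \tag{B.2}
$$

The last term comes from the unselected operator terms, because $\theta^{*\top}\Sigma\theta^*=\sum_i\sigma_i^2$.

For $w\in\ker G$ with $\|w\|\le1$, define

$$
\Gamma_{t,i}(w)=C_{t,i}-\sigma_i\big(A_{t,i}^\top w\mathbf 1^\top+\mathbf 1w^\top A_{t,i}\big).
$$

Since $\Sigma w=w$, this matrix equals

$$
(A_{t,i}-\sigma_iw\mathbf 1^\top)^\top\Sigma(A_{t,i}-\sigma_iw\mathbf 1^\top)+\big(\sigma_i^2(1-\|w\|^2)+\nu_t\big)\mathbf 1\mathbf 1^\top.
$$

It is therefore positive semidefinite, and $\Gamma_{t,i}(v_i)=\Gamma_t$.

Let $g^\top$ be the first row of $G$, and let $G_-$ consist of the other rows. A superscript $-$ means that $\Sigma$ is replaced by $\Sigma^-=\mathrm{Id}+\Lambda G_-^\top G_-$ in (4.2) or (B.2).

**Lemma B.1.**

*(a) We have $0\preceq H_{t,i}\preceq H^-_{t,i}\preceq\mathrm{Id}$ and $\operatorname{tr}H^-_{t,i}\le2s_t\gamma^-_{t,i}$.*

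*(b) The sum of $\gamma^-_{t,i}$ over the scales missed by round $t$ is at most $7b_t/N$.*

*(c) If round $t$ misses scale $i$, $w\in\ker G$ and $\|w\|\le1/4$, then*

$$
\mathrm{KL}\big(\mathcal N(0,\Gamma_t)\,\|\,\mathcal N(0,\Gamma_{t,i}(w))\big)\le8(v_i-w)^\top H_{t,i}(v_i-w).
$$

*Proof.* We omit the indices where no confusion is possible.

(a) We have $C\succeq C^-\succeq A^\top A+(\sigma_i^2+\nu_t)\mathbf 1\mathbf 1^\top$. Writing $\Pi_A$ for the projector onto the range of $A$, we get

$$
AC^{-1}A^\top\preceq A(C^-)^{-1}A^\top\preceq\Pi_A,\qquad
\gamma\le\gamma^-\le\frac{\sigma_i^2}{\sigma_i^2+\nu_t}. \tag{B.3}
$$

The claim follows because $\operatorname{rank}A\le s_t+1\le2s_t$.

(b) Put $y=\sigma_iC^{-1/2}\mathbf 1$ and $m(w)=C^{-1/2}A^\top w$. Then

$$
C^{-1/2}\Gamma_{t,i}(w)C^{-1/2}=\mathrm{Id}-m(w)y^\top-y\,m(w)^\top. \tag{B.4}
$$

By (B.3), $\|y\|^2=\gamma\le1$ and $\|m(w)\|\le\|\Pi_Aw\|$. Thus (B.4) has spectrum in $[1/2,3/2]$ whenever $\|\Pi_Aw\|\le1/4$.

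The same computation applies to $\Sigma^-$. For every missed scale, it gives $\frac12C^-_{t,i}\preceq\Gamma_t^-\preceq\frac32C^-_{t,i}$. If some scale is missed, then $\Gamma_t^-$ is invertible, and $\zeta=\mathbf 1^\top(\Gamma_t^-)^{-1}\mathbf 1$ does not depend on $i$. Every missed scale satisfies

$$
\tfrac12\sigma_i^2\zeta\le\gamma^-_{t,i}\le\tfrac32\sigma_i^2\zeta.
$$

Since $\gamma^-_{t,i}\le1$, the numbers $\sigma_i^2\zeta$ for missed scales are at most $2$. They are distinct terms of a geometric sequence with ratio $1/2$, so they sum to at most $4$. The sum in (b) is therefore at most $6$.

By (B.3), it is also at most $\sum_i\sigma_i^2/\nu_t=b_t/(N-b_t)$. The smaller of these two bounds is at most $7b_t/N$.

(c) Let $S_1,S_2$ be the matrices (B.4) at $v_i$ and at $w$. The eigenvalues $\rho_j$ of $S_2^{-1/2}S_1S_2^{-1/2}$ are at least $1/3$. On that range, $\rho-1-\log\rho\le(\rho-1)^2$. Hence

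$$
\mathrm{KL}=\tfrac12\sum_j(\rho_j-1-\log\rho_j)\le2\|S_1-S_2\|_F^2\le8\|y\|^2\|m(v_i-w)\|^2,
$$

which is the stated bound. ∎

### B.4. Proof of Proposition 4.3

Fix $i$ and write $v=v_i$. Condition on $G$, on the other frame vectors, and on the method's internal randomness. By rotational invariance, $v$ is uniform on the unit sphere of

$$
E=\ker G\cap\{v_j:j\ne i\}^\perp,\qquad \dim E=P-k-n+1\ge P/4.
$$

Let $\Pi_E$ be the projector onto $E$. Under this conditioning, $A_{t,i}$ and $H_{t,i}$ are functions of the observations before round $t$. They have no further dependence on $v$.

**Step 1: selecting heavily measured directions.** Start with $R=0$ and $D=\Pi_E$. After round $t$ is answered, add $\Pi_EH_{t,i}\Pi_E$ to $R$. Then repeat the following while fewer than $k_0$ directions have been selected and $DRD$ has an eigenvalue $\rho>\lambda$. Select a corresponding unit eigenvector $u$ by a fixed measurable rule, and set

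$$
z=Ru/\sqrt\rho,\qquad R\leftarrow R-zz^\top,\qquad D\leftarrow D-uu^\top.
$$

Before the update, $Du=u$ and $u^\top Ru=\rho$. Thus $D$ remains a projector, and $R$ remains positive semidefinite by the Cauchy–Schwarz inequality. Also, $Dz=\sqrt\rho\,u$ before the update. Consequently the selection replaces $DRD$ by $DRD-\rho uu^\top$.

Index the selections by $l$. The vectors $u_l$ are orthonormal, and

$$
z_l\in\sqrt{\rho_l}\,u_l+\operatorname{span}(u_1,\dots,u_{l-1}). \tag{B.5}
$$

Let $D_t$ be the value of $D$ at the start of round $t$. Until $k_0$ directions have been selected, each round starts with $\|DRD\|\le\lambda$. By Lemma B.1(a), the round raises this norm by at most one. Hence, up to and including the round of the $k_0$th selection,

$$
\sum_tD_tH_{t,i}D_t=DRD+\sum_l\rho_lu_lu_l^\top\preceq(\lambda+1)\mathrm{Id}, \tag{B.6}
$$

$$
\sum_t\Pi_EH_{t,i}\Pi_E=R+\sum_lz_lz_l^\top. \tag{B.7}
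$$

The inequality in (B.6) holds because $DRD$ and the matrices $\rho_lu_lu_l^\top$ have orthogonal ranges and norms at most $\lambda+1$.

**Step 2: comparison with a reference experiment.** Let $w_t=(\Pi_E-D_t)v$ be the projection of $v$ onto the selected directions. In the reference experiment, draw $Y_t$ from $\mathcal N(0,\Gamma_{t,i}(w_t))$ and leave the law of the auxiliary vectors unchanged.

Stop either experiment just before answering the first round $t$ for which one of the following holds:

- $k_0$ directions have been selected;
- $\|w_t\|>1/4$;
- round $t$ hits scale $i$.

Let $\mathbb P$ and $\mathbb Q$ be the true and reference laws of $v$ together with the stopped transcript. Lemma B.1(c) applies to every answered round, and $v-w_t=D_tv$. The chain rule and (B.6) give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le8\,\mathbb E_{\mathbb P}\sum_{t\text{ answered}}v^\top D_tH_{t,i}D_tv\le8(\lambda+1). \tag{B.8}
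$$

**Step 3: early stopping is unlikely.** Let $\mathcal B$ be the event that the experiment stops and, at that moment, either $\|w_t\|>1/4$ or fewer than $k_0$ directions have been selected.

Consider the reference experiment without stopping. It accesses $v$ only through the numbers $\langle u_l,v\rangle$. Given any initial segment of these numbers, the remaining component of $v$ is uniform on a sphere in the orthogonal complement. Therefore the coordinates of $v$ along such adaptively chosen orthonormal vectors have the same joint law as its coordinates along fixed ones.

At round $t$, extend the selected vectors to $2k_0$ orthonormal vectors in $E$ whose span contains $\Pi_E\operatorname{range}(A_{t,i})$. This is possible because $s+1\le k_0$. A hit forces the projection of $v$ onto this span to have squared norm above $1/16$. Since $16k_0/\dim E\le1/16$, (F2) with $x=8$ bounds the probability of a hit by $e^{-4k_0}$.

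The same bound applies to the event that the projection of $v$ onto all selected directions has norm above $1/4$. There are at most $\mathcal W$ rounds, so

$$
\mathbb Q(\mathcal B)\le(\mathcal W+1)e^{-4k_0}\le e^{-3k_0}.
$$

By (F1) and (B.8), for large $P$,

$$
\mathbb P(\mathcal B)\le\frac{k_0/4+8+\log2}{3k_0}\le\frac18.
$$

**Step 4: success forces $k_0$ selections.** Remove the conditioning. Under (3.2), the method succeeds with probability at least $\frac56\cdot\frac34=\frac58$. On success,

$$
\|\widehat\theta-\theta^*\|^2\le2\delta\le\sigma_i^2/4.
$$

In the last round, the range of $A_{t,i}$ contains $\sigma_iv+(\widehat\theta-\theta^*)$. Its distance from $v$ is then at most $1/2$, so that round hits scale $i$ and the experiment stops no later than that round.

With probability at least $1/2$, the experiment therefore stops outside $\mathcal B$. In that case all answered rounds miss scale $i$, and $U=(u_1,\dots,u_{k_0})$ satisfies $\|U^\top v\|\le1/4$.

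Put $Z=(z_1,\dots,z_{k_0})$. By (B.7), $\Pi_E\overline H_i\Pi_E\succeq ZZ^\top$. By (B.5), $Z=UT$ for a triangular matrix $T$ with diagonal entries $\sqrt{\rho_l}>\sqrt\lambda$. This proves the trace bound.

For the determinant bound, let $\Pi'=\Pi_E-vv^\top$. This is a projector with $\Pi'\preceq\Pi$, and

$$
\det(Z^\top\Pi'Z)=(1-\|U^\top v\|^2)\prod_l\rho_l\ge\tfrac{15}{16}\lambda^{k_0}.
$$

Sylvester's identity, monotonicity of the determinant and Minkowski's determinant inequality now give

$$
\det(\mathrm{Id}+\tau\Pi\overline H_i\Pi)
\ge\det(\mathrm{Id}+\tau\Pi'\overline H_i\Pi')
\ge\det(\mathrm{Id}+\tau Z^\top\Pi'Z)
\ge(1+\tau\lambda/2)^{k_0}.\qquad∎
$$

### B.5. Proof of Proposition 4.4

Let $\overline H^-=\sum_i\sum_{t\text{ missing }i}H^-_{t,i}$. Lemma B.1(a) and (b) give $\overline H\preceq\overline H^-$ and

$$
\operatorname{tr}\overline H^-\le\sum_t2s_t\cdot\frac{7b_t}N\le\frac{14\mathcal W}N.
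$$

The determinant bound is trivial for $\Lambda=0$, so assume that $\Lambda>0$. Below, the transcript includes the method's internal randomness.

**Step 1: the influence of one row.** With the convention $0/0=0$, define

$$
X_t=\sup_z\frac{(g^\top\Theta_tz)^2}{\|G_-\Theta_tz\|^2}.
$$

For every orthogonal $k\times k$ matrix $O$, replacing $G$ by $OG$ preserves both the prior and $\Sigma$. It therefore preserves the joint law of $V$, $G$ and the transcript.

Given $V$, $G^\top G$ and the transcript, the range of $G\Theta_t$ is thus a uniformly random subspace of $\mathbb R^k$, of some dimension $s'\le s_t$. Let $\ell$ be the squared norm of the projection of the first coordinate vector onto this subspace. Then $X_t=\ell/(1-\ell)$. This is distributed as a ratio of independent chi-squared variables with $s'$ and $k-s'$ degrees of freedom.

Its first two moments are

$$
\frac{s'}{k-s'-2}\qquad\text{and}\qquad\frac{s'(s'+2)}{(k-s'-2)(k-s'-4)}.
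$$

Since $k-s-4\ge P/4$, they are at most $4s_t/P$ and $48s_t^2/P^2$. The transcript determines $b_t$ and $s_t$, so

$$
\mathbb E\sum_tb_tX_t\le\frac{4\mathcal W}P,\qquad
\mathbb E\sum_tb_tX_t^2\le\frac{48s\mathcal W}{P^2}. \tag{B.9}
$$

**Step 2: deleting that row.** Let $\mathbb P$ now be the law of $V$, $G$ and the full transcript. Let $\mathbb Q$ have the same prior, but generate all observations with $\Sigma^-$ in place of $\Sigma$.

Put $d_t=\Theta_t^\top g$. Recall that $GV=0$. Each of the $b_t$ observed Gaussian vectors has a covariance $M$ under $\mathbb Q$ and covariance $M+\Lambda d_td_t^\top$ under $\mathbb P$, where

$$
M\succeq\Lambda\Theta_t^\top G_-^\top G_-\Theta_t.
$$

Thus $\Lambda d_td_t^\top\preceq X_tM$. The two Gaussians have the same support. Their relative entropy is $\frac12(x-\log(1+x))$ for some $x\in[0,X_t]$, which is at most $X_t^2/4$. The chain rule and (B.9) yield

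$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{12s\mathcal W}{P^2}. \tag{B.10}
$$

Similarly, $A_{t,i}^\top g=d_t$ and $\Lambda d_td_t^\top\preceq X_tC^-_{t,i}$. Hence $g^\top H^-_{t,i}g\le\gamma^-_{t,i}X_t/\Lambda$. By Lemma B.1(b) and (B.9),

$$
\mathbb E_{\mathbb P}\,g^\top\overline H^-g\le\frac{28\mathcal W}{N\Lambda P}. \tag{B.11}
$$

**Step 3: the determinant.** Whether a round misses a scale depends only on $V$ and the transcript. Therefore $\overline H^-$ is a function of $V$, $G_-$ and the transcript. Under $\mathbb Q$, given these variables, $g$ has law $\mathcal N(0,\Pi)$. The Gaussian integral shows that

$$
F=\tfrac12\log\det(\mathrm{Id}+\tau_0\Pi\overline H^-\Pi)-\tfrac{\tau_0}2\,g^\top\overline H^-g
$$

satisfies $\mathbb E_{\mathbb Q}e^F=1$. Applying (F1), (B.10) and (B.11), we obtain

$$
\mathbb E_{\mathbb P}\log\det(\mathrm{Id}+\tau_0\Pi\overline H^-\Pi)
\le\frac{24s\mathcal W}{P^2}+\frac{28\tau_0\mathcal W}{N\Lambda P}
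=\frac{52s\mathcal W}{P^2}.
$$

The claim follows from $\overline H\preceq\overline H^-$. ∎

### B.6. Proofs of Theorem 4.5 and Corollary 4.6

**Lower bound.** Under (2.3), $\Phi\le e^{k_0}/2$. We may therefore assume that $\mathcal W+1\le e^{k_0}$, since otherwise the bound already holds.

The trace estimates in Propositions 4.3 and 4.4 give $14\mathcal W/N\ge nk_0\lambda/2$. Thus

$$
\mathcal W\ge cNP^2h.
$$

For $\chi<2$ this suffices, because $(P^3/s)\log(1+K)\le NP^2\chi h$.

Let $\chi\ge2$. Concavity of the log-determinant gives

$$
\log\det(\mathrm{Id}+\tau_0\Pi\overline H\Pi)\ge\frac1n\sum_{i=1}^n\log\det(\mathrm{Id}+n\tau_0\Pi\overline H_i\Pi).
$$

Every term on the right is nonnegative. Taking expectations and using both propositions,

$$
\frac{52s\mathcal W}{P^2}\ge\frac{k_0}2\log\Big(1+\frac{n\tau_0\lambda}2\Big).
$$

Here $n\ge h/4$, $\tau_0\ge sN\chi/(8P^2)$ and $\lambda\asymp P$. Hence $n\tau_0\lambda/2\ge c'K$ for an absolute constant $c'\in(0,1)$. Since $\log(1+c'K)\ge c'\log(1+K)$, we conclude that $\mathcal W\ge c(P^3/s)\log(1+K)$.

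The two estimates give $\mathcal W=\Omega(\Phi)$. Removing the one added unit of work does not change this order.

**Upper bound.** On the event (4.1), the final matrix $B$ satisfies

$$
\frac1{2(1+\xi_{j_*})}\mathrm{Id}\preceq B\Sigma B\preceq2\,\mathrm{Id}.
$$

Apply Proposition 4.1 to the features $Ba_j$. Conditionally on such a $B$, the expected final loss is at most $\delta/8$. By Markov's inequality and Proposition 4.2, Algorithm 1 fails with probability at most $1/4$. Its work is

$$
O\big(j_*P^3/s+NP^2(1+\xi_{j_*})h\big).
$$

If $K\le1$, then $j_*=0$ and $NP^2\chi h=KP^3/s\le2(P^3/s)\log(1+K)$. If $K>1$, then $j_*=O(\log(1+K))$ and $NP^2\xi_{j_*}h\le P^3/s$. In both cases the work is $O(\Phi)$.

**The corollary.** Part (a) follows from $\log(1+K)\asymp K$ for $K\le1$, together with the fact that Algorithm 1 is then SDZE.

In part (b), $\sqrt\chi\le K\le\chi$ and $NP^2h\le P^3/s$, so $\Phi\asymp P^3\log\chi/s$. A method restricted to the full operator depends on the state only through $\sum_ja_j\sim\mathcal N(0,\Sigma)$. It therefore faces the one-term problem with every evaluation charged $N$ units. Applying the theorem to that problem gives the last assertion. ∎
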